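# An Approximation Scheme for Minimum Edge Length Convex Partitioning of Polygons with Holes and Points

Claude

*Autonomous unpublished manuscript*

*Abstract:* A polygon with polygonal holes and interior points is to be cut into convex parts by segments of least total length. The segments may have arbitrary directions and end points, and they must cover the given points. For an instance $I$ with rational coordinates and any $\varepsilon\in(0,1]$, we give a deterministic algorithm that finds a partition within a factor $1+\varepsilon$ of optimal in time $2^{O(1/\varepsilon^3)}|I|^{O(1/\varepsilon)}$, where $|I|$ is the encoding length. The boundary is not counted in the objective, and general position is not assumed. The main step replaces the grid on which optimal rectangular partitions lie. For fixed $\varepsilon$ we construct polynomially many lines that carry a nearly optimal convex partition.

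*Keywords:* Approximation schemes, convex partitions, Steiner points, minimum edge length.

## Introduction.

Lingas, Pinter, Rivest and Shamir [LPRS] proposed measuring a partition of a rectilinear polygon into rectangles by the length of its edges. They solved the problem for polygons without holes and proved it NP-complete for polygons with holes. Gonzalez and Zheng [GZ1] obtained constant approximation bounds when the holes are points, and asked about polygonal holes and points together. These algorithms depend on rectilinearity, which places an optimal solution on the grid induced by the input.

We remove the rectilinearity assumption from both the input and the output. A *figure* is a simple polygon with disjoint polygonal holes and finitely many point holes. A *convex partition* is a finite set of segments that covers the point holes and divides the figure into convex parts. Angles equal to $\pi$ are permitted. The segments may end at new (Steiner) points, and their number is not restricted. The objective is their total Euclidean length.

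The table lists the earlier bounds known to us and the bounds proved here.

| Boundary | Holes | Parts | Earlier results | This paper |
|---|---|---|---|---|
| rectilinear polygon | none | rectangles | exact in $O(n^4)$ [LPRS], $O(n^3)$ [KLA] | |
| rectangle | points | rectangles | ratios $3$ [GZ1], $1.75$ [GZ2], $1+\varepsilon$ [M] | |
| simple polygon | none | convex | length $O(\log n)$ times the perimeter [LL] | $1+\varepsilon$ |
| convex hull | points | convex | ratio $O(\log n/\log\log n)$, hull counted [DT] | $1+\varepsilon$ |
| simple polygon | polygons and points | convex | heuristic for polygonal holes [LL] | $1+\varepsilon$ |

The closest work is that of Levcopoulos and Lingas [LL] and of Dumitrescu and Tóth [DT]. They compare their partitions with the perimeter and with a minimum spanning tree, respectively, and they show that these comparisons cannot give a constant. Constant ratios are known for two different problems on point sets: convex partition without Steiner points [LK] and Steiner triangulation [E]. We know of no earlier constant ratio for any of the last three rows.

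The difficulty is to make the problem finite. Rounding Steiner points to a fine grid can move an edge off a point that it must cover, or turn a nearly straight angle into a reflex one. Repairing either defect may require a long new edge. Moreover, these conditions are coupled along arbitrarily long chains of nearly collinear edges.

We round each line with an accuracy proportional to its distance from the nearest line through two known points. The conditions that this can violate are confined to paths of edges. On each path, the points that constrain the lines are concentrated in one place. This lets us reduce the path to at most seven distinct lines, which a linear program of constant dimension determines.

Section III constructs the candidate lines, and Section IV derives the approximation scheme. A dynamic program then selects segments from the candidates. Since it adapts the methods of Arora [A] and Mitchell [M], we give it in the appendix.

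## II. Preliminaries.

We use a slightly more general notion of instance, which is closed under intersection with a rectangle. An instance is $I=(\Omega,P)$, where $\Omega$ is the interior of a finite union of closed triangles and $P\subset\Omega$ is finite. The boundary $\partial\Omega$ is given as a set of *sides*, which meet only at their end points, the *corners*. Corners and points of $P$ are called *terminals* and have rational coordinates. Let $n$ be the number of sides plus the number of terminals. The instance is *normal* if $\Omega$ lies in the disc inscribed in the unit square.

For a finite union $E$ of closed segments of positive length, $L(E)$ is the length of $E\cap\Omega$. The *faces* of $E$ are the components of $\Omega\setminus(E\cup P)$, and $E$ is a convex partition if all its faces are convex. We write $OPT(I)$ for the infimum of $L(E)$ over convex partitions. For a set $\Lambda$ of lines, $OPT_\Lambda(I)$ is the infimum over those whose segments lie on lines of $\Lambda$.

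A point $p$ is *good* for $E$ if, inside a sufficiently small disc about $p$, every component of $\Omega\setminus(E\cup P)$ is convex. A connected open polygonal region with no interior angle above $\pi$ is convex. Hence $E$ is a convex partition exactly when every point is good. The following facts are immediate.

- A point in the relative interior of a side, or of a segment contained in $E$, is good.
- A point that is neither a terminal nor on $E$ is good.
- A point of $E$ that is good remains good when segments are added.

In particular, the vertical lines through the terminals give a convex partition, so $OPT(I)\le n\cdot\mathrm{diam}(\Omega)$.

We write $p=(x_p,y_p)$. A non-vertical line is identified with an affine function $\ell$, and $\|\ell\|=\max_{0\le x\le1}|\ell(x)|$. The words "above" and "below" allow equality. All constants in $O(\cdot)$ are absolute.

## III. Construction of the Candidate Lines.

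In this section $I$ is normal, and $1/\varepsilon$ and $1/\tau$ are positive integers. The parameter $\tau$ is an additive error.

**procedure** LINES$(I,\varepsilon,\tau)$

Start with $\Lambda=\emptyset$. For each $s=2^{-i}\varepsilon\tau/n^3$ with $0\le i<1/\varepsilon^2$, put
$$N=\lceil 60n/s\rceil,\qquad \delta=N^{-4},\qquad X=\delta\mathbb Z\cap[0,1].$$
For each such $s$ and each $j=0,\dots,N$, rotate $I$ about the center of the unit square by the angle $2\arctan(j/N)$. This is a rational rotation. Perform the following steps in the new coordinates.

1. Let $Q$ consist of the terminals, the points of non-vertical sides with abscissa in $X$, and the grid points $\delta^6\mathbb Z^2\cap[0,1]^2$.
2. Let $C$ be the set of non-vertical lines through two points of $Q$. Let $\omega$ be the minimum of $1$, the nonzero values $\|c-c^*\|$, and the nonzero values $|c(x_p)-y_p|$, over $c,c^*\in C$ and $p\in Q$.
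3. Call the following linear equations in unknown lines $\ell,\ell^*$ *elementary*. The two unknowns may be the same.
   - $\ell(x)=\ell^*(x)$, for $x\in X$.
   - $\ell(x_p)=y_p$, for $p\in Q$.
   - The points $p$, $(b,\ell(b))$, $(a,\ell^*(a))$ are collinear, for $p\in Q$ and $b<a$ in $X$.
   - $\ell(x)=c(x)+z\delta^6\rho$, for $x\in\{0,1\}$, $c\in C$, an integer $z$ with $|z|\le4\delta^{-6}$, and a power of two $\rho\in[\omega\delta^{3N+3},1]$.
4. Form all systems of at most 14 elementary equations in at most 7 unknown lines. Let $D$ consist of $C$ and the lines occurring in the solutions of the uniquely solvable systems.
5. Let $W$ consist of $Q$ and the points with abscissa in $X$ on lines of $D$. Take the lines through two points of $W$, the vertical lines through points of $W$, and the horizontal lines with height in $\varepsilon s\delta\mathbb Z\cap[0,1]$. Rotate them back and add them to $\Lambda$.

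**end** of procedure

We shall prove that $OPT_\Lambda(I)\le(1+O(\varepsilon))OPT(I)+O(\tau)$. We select some faces of a nearly optimal partition, move their common edges onto lines of $D$, rebuild these faces, and partition the small area that remains.

Fix a convex partition $E$ whose length $L=L(E)$ satisfies $L\le OPT(I)+\tau$ and $L\le n$. We may assume that no nonempty union of components of $E\cap\Omega$ can be deleted so as to leave a convex partition.

An *inner contact* is an intersection of the closures of two faces that has positive length. A *boundary contact* is such an intersection of the closure of a face with a side. Contacts are segments with disjoint relative interiors. Near a relative interior point of an inner contact there is nothing but the contact and its two faces, and the point belongs to $\Omega$. Let $w(F)$ be the total length of the inner contacts of a face $F$, so that $\sum_F w(F)=2L$.

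*Lemma 3.1:* For some $s$ tried by LINES there are a number $Z$ with $n^3s\le Z\le8\varepsilon^2L+\varepsilon\tau$ and a set of at most $Z/s$ faces, called *large*, such that the other faces have total area at most $sZ$.

*Proof:* We first show that at most $n$ faces have contacts with two given sides $b$ and $b'$. If the sides are collinear there is at most one such face, since two would have overlapping contacts with $b$.

Otherwise, draw in each such face a chord joining relative interior points of its two contacts. These chords are disjoint and cross the same wedge or strip between the lines of $b$ and $b'$. Consecutive chords therefore bound quadrilaterals with disjoint interiors. No other side meets the boundary of such a quadrilateral. If its interior contains no terminal, then that interior lies in $\Omega$. The part of $E$ inside it is nonempty, because the two chords lie in different faces, and this part can be deleted. That contradicts our assumption. So each quadrilateral contains a terminal, which proves the bound.

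Thus at most $n^3$ faces have two or more boundary contacts. Every other face has perimeter at most $2w(F)$ and area at most $w(F)^2$.

Let $\psi(s)=\sum_F\min\{s,w(F)^2/s\}$. Over all the values of $s$, the terms belonging to $F$ sum to at most $4w(F)$. Hence $\psi(s)\le8\varepsilon^2L$ for some $s$. Put $Z=\psi(s)+n^3s$, and call $F$ large if $w(F)\ge s$ or if $F$ has at least two boundary contacts. There are at most $\psi(s)/s+n^3$ large faces, and the others have total area at most $s\psi(s)$. ∎

Fix this $s$ and the corresponding $N$ and $\delta$. Note that $N\ge60$ and $\varepsilon,\tau\ge s\ge1/N$.

Consider the contacts between two large faces or between a large face and a side. They are the edges of a simple planar graph on the large faces and the sides. Their number is therefore at most
$$3(Z/s+n)\le 6Z/s\le N.$$
The $N+1$ rotation angles lie in $[0,\pi/2]$ and are at least $1/N$ apart. So for one of them, all these contacts make an angle of at least $1/(2N)$ with the vertical. Fix that rotation. The length of each of these contacts is now at most $4N$ times its *width*, the length of its projection on the $x$-axis.

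A large face is *kept* if it contains a disc of radius $\delta$. The lower and upper boundaries of a kept face $F$ are the graphs of a convex function $\varphi_F$ and a concave function $\chi_F$. A *main contact* is a contact of width at least $7\delta$ between two kept faces, or between a kept face and a side.

Let $e$ be a main contact with line $\ell_e$ and projection $[u,v]$. Let $a_e$ and $b_e$ be the smallest and largest members of $X\cap[u+2\delta,v-2\delta]$, so that $b_e-a_e\ge\delta$. The points of $e$ with these two abscissae are its *samples*. The interval $[a_e-\delta,b_e+\delta]$ is its *core*.

Main contacts $e$ and $f$, with $e$ on the left, are *neighbors* if they are consecutive main contacts on the lower boundary, or on the upper boundary, of a kept face. Their *gap* is the interval $(b_e+\delta,a_f-\delta)$. Cores and gaps have length at least $2\delta$.

*Lemma 3.2:*

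(a) If $x$ is in the core of a main contact of $F$, then $\chi_F(x)-\varphi_F(x)\ge2\delta^2$.

(b) An inner main contact $e$ has at most one right neighbor $f$ that is an inner contact with $\|\ell_e-\ell_f\|\le\delta^4$. The same holds on the left.

*Proof:* (a) The function $\chi_F-\varphi_F$ is concave and nonnegative on an interval of length at most 1, and it reaches $2\delta$. The point $x$ is at least $\delta$ from both ends of the interval.

(b) Let $F$ be the face above $e$ and $G$ the face below. Suppose that the right neighbor $f$ on $F$ and the right neighbor $f^*$ on $G$ both qualify. By symmetry assume $a_f\le a_{f^*}$, and let $p$ be the left sample of $f$.

The closure of $G$ contains $e$ and $f^*$ and lies below $\ell_e$, while $p$ lies above $\ell_e$. Therefore
$$\ell_e(x_p)-\delta^4\le\chi_G(x_p)\le\ell_e(x_p)\le y_p\le\ell_e(x_p)+\delta^4 .$$
Since $x_p$ is interior to the projection of $G$, the face $G$ contains a point vertically below $p$ at distance less than $3\delta^4$. By (a), that point belongs to the face below $f$. Thus $F$ and $G$ have two distinct contacts, which is impossible for convex sets. ∎

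We now replace each $\ell_e$ by a new line $\ell'_e$. The new lines are *admissible* if they satisfy the following conditions.

- **(A1)** $\|\ell'_e-\ell_e\|\le\delta^4$, and $\ell'_e=\ell_e$ if $e$ is a boundary contact.
- **(A2)** $\ell'_e$ passes through every point of $Q\cap e$ whose abscissa is in the core of $e$.
- **(A3)** For neighbors $e,f$ on the lower boundary of $F$, the function $\ell'_f-\ell'_e$ is at most 0 at $b_e$ and at least 0 at $a_f$.
- **(A4)** For such neighbors, every $p\in Q$ with $x_p$ in their gap and $y_p\le\varphi_F(x_p)$ is below the *new chord*, which joins $(b_e,\ell'_e(b_e))$ to $(a_f,\ell'_f(a_f))$.

We also require the mirror images of (A3) and (A4) for upper boundaries. The proofs treat lower boundaries, the other case being symmetric. The *old chord* is defined in the same way from $\ell_e$ and $\ell_f$. By convexity the original lines are admissible.

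*Lemma 3.3:* If the lines of neighbors $e,f$ each move by at most $\delta^2\|\ell_e-\ell_f\|$, then (A3) and (A4) hold for this pair.

*Proof:* By convexity, $\ell_f(x)-\ell_e(x)=\beta(x-x_0)$ with $\beta\ge0$ and $b_e+2\delta\le x_0\le a_f-2\delta$. In particular $\|\ell_e-\ell_f\|\le\beta$. The inequalities in (A3) originally hold with slack $2\delta\beta$, and the difference of the lines changes by at most $2\delta^2\beta$. This proves (A3).

Let $h$ be the old chord. The function $h-\ell_e$ vanishes at $b_e$ and is at least $2\delta\beta$ at $a_f$. Hence $h-\varphi_F\ge2\delta^2\beta$ at $b_e+\delta$, and symmetrically at $a_f-\delta$. Since $h-\varphi_F$ is concave, this bound holds throughout the gap. The chord moves by at most $\delta^2\beta$, which proves (A4). ∎

The next lemma is the central step.

*Lemma 3.4:* There is an admissible choice of new lines, all of which belong to $D$.

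*Proof:* Let $r_e=\min_{c\in C}\|\ell_e-c\|$. Rounding the two samples of $e$ to grid points shows that $r_e\le\delta^4$. Also $|r_e-r_f|\le\|\ell_e-\ell_f\|$, and $r_e=0$ for boundary contacts.

There are at most $N$ main contacts. So for some $t=\omega\delta^{3i}$ with $1\le i\le N+1$, no $r_e$ lies in $(t,t/\delta^3]$. Call $e$ *rigid* if $r_e\le t$, and *loose* otherwise. Loose contacts are inner contacts and have $r_e>t/\delta^3$.

*Rigid contacts.* For rigid $e$, let $\ell'_e$ be the line of $C$ nearest to $\ell_e$. Condition (A1) holds. A point of $Q\cap e$ is within vertical distance $t<\omega$ of $\ell'_e$ and hence lies on it. This gives (A2).

Suppose two rigid neighbors receive the same line $c$. Then (A3) is trivial. A point $p$ as in (A4) is below the old chord, so $y_p\le c(x_p)+t$. By the definition of $\omega$ it follows that $y_p\le c(x_p)$, as required.

If they receive different lines, then $\|\ell_e-\ell_f\|\ge\omega-2t\ge t/\delta^2$, and Lemma 3.3 applies.

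*Paths of loose contacts.* Call two loose neighbors *linked* if
$$\|\ell_e-\ell_f\|\le\delta^3\max\{r_e,r_f\}.$$
By Lemma 3.2(b), the links divide the loose contacts into paths running from left to right. A path may consist of one contact.

Consider a path $e_1,\dots,e_m$ with lines $\ell_1,\dots,\ell_m$, and put $r=r_{e_1}$. For two linked contacts, the smaller value of $r_e$ is at least $1-\delta^3$ times the larger. Since $m\le N$, we get $r/2\le r_{e_i}\le2r$ for all $i$. Consequently
$$\Delta:=\sum_{i<m}\|\ell_{i+1}-\ell_i\|\le2N\delta^3r\le\delta^2r/20 .$$
We shall find lines $\ell'_i\in D$ that satisfy (A2), satisfy (A3) and (A4) for the linked pairs, and obey
$$\|\ell'_i-\ell_i\|\le\delta^2r/4\ \text{ for all } i,\qquad \|\ell'_i-\ell_i\|\le\delta^6r\ \text{ for } i\in\{1,m\}. \tag{1}$$

Call $p\in Q$ *critical* if $|y_p-\ell_1(x_p)|<\delta r/3$. If two critical points had abscissae at least $\delta$ apart, the line $c\in C$ through them would satisfy
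$$\|c-\ell_1\|<\delta r/3+2r/3\le r,$$
contrary to the definition of $r$. So the critical abscissae lie in an interval of length less than $\delta$.

The cores and gaps of the path alternate along the $x$-axis, and this interval meets at most one core and one adjacent gap. Hence those conditions (A2) and (A4) of the path that concern critical points involve at most two of the lines. Call the indices of these lines, together with $1$ and $m$, the *key* indices.

*Reduction to seven lines.* Put $d_i=\ell_{i+1}-\ell_i$. For consecutive key indices $u<v$, minimize $\sum_{u\le i<v}\alpha_i\|d_i\|$ subject to
$$\sum_{u\le i<v}\alpha_id_i=\ell_v-\ell_u,\qquad \alpha_i\ge0 .$$
This linear program has two equality constraints, and the all-ones vector is feasible. So it has an optimal solution with at most two nonzero entries.

Do this for each of the at most three stretches between key indices, and define $\tilde\ell_i=\ell_1+\sum_{j<i}\alpha_jd_j$. These lines have the following properties.

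- At key indices $\tilde\ell_i=\ell_i$, so the conditions concerning critical points hold.
- Condition (A3) holds for linked pairs, since each difference was multiplied by a nonnegative number.
- $\|\tilde\ell_i-\ell_1\|\le\Delta$ for all $i$.
- The sequence consists of at most seven runs of equal lines.

*Rounding the seven lines.* Let $c\in C$ be nearest to $\ell_1$, and let $\rho$ be the power of two with $\rho\le r<2\rho$. Introduce one unknown line for each run, and impose these constraints:

- condition (A3) between consecutive runs;
- the conditions (A2) and (A4) of the path that concern critical points;
- for $x\in\{0,1\}$, the value $\ell'_i(x)-c(x)$ lies in an interval $[z\delta^6\rho,(z+1)\delta^6\rho]$, $z\in\mathbb Z$, chosen to contain $\tilde\ell_i(x)-c(x)$.

These constraints define a bounded polyhedron in at most 14 dimensions. It is nonempty, since the lines $\tilde\ell_i$ satisfy them. We have $\|\tilde\ell_i-c\|\le r+\Delta\le3\rho$ and $\omega\delta^{3N+3}\le\rho\le1$, so every constraint, when tight, is an elementary equation. A vertex of the polyhedron therefore consists of lines of $D$. We take these as the lines $\ell'_i$.

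Now $\|\ell'_i-\tilde\ell_i\|\le\delta^6r$ and $\|\tilde\ell_i-\ell_i\|\le2\Delta$, and the indices $1$ and $m$ are key. This gives (1), and hence (A1). Condition (A3) is trivial within a run. Every point of $Q\cap e_i$ is critical, so (A2) holds.

For (A4) it remains to consider a noncritical point $p$ below the old chord of a linked pair. That chord is within $\Delta$ of $\ell_1$, so $y_p\le\ell_1(x_p)-\delta r/3$. The new chord is within $\Delta+\delta^6r<\delta r/3$ of $\ell_1$, so it is above $p$.

*The remaining neighbors.* We verify the hypothesis of Lemma 3.3 for all other pairs. By (1), the line of every loose contact $e$ moves by at most $\delta^2r_e/2$.

If $e$ is loose and $f$ is rigid, then $\|\ell_e-\ell_f\|\ge r_e-t\ge r_e/2\ge t/\delta^2$. Both movements are small enough.

Suppose $e$ and $f$ are loose and not linked. If $e$ is an end of its path, its line moves by at most $2\delta^6r_e\le\delta^5r_e<\delta^2\|\ell_e-\ell_f\|$. Otherwise $e$ has links on both sides. Then Lemma 3.2(b) gives $\|\ell_e-\ell_f\|>\delta^4\ge r_e$, and again the movement is small enough. The same argument applies to $f$. ∎

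We next rebuild each kept face $F$. Let $o$ be the center of a disc of radius $\delta$ in $F$. Place *marks* at the ends of all boundary contacts of $F$. Add marks on $\partial F$ so that every arc between consecutive marks is a boundary contact or has length at most $s$. At most $w(F)/s+1$ additional marks are needed. Mark also the corners of an equilateral triangle inscribed in the disc.

For each mark $p$, the open disc of radius $\delta^2$ about $(1-\delta)p+\delta o$ lies in $F$. Choose a grid point nearest to its center and call it an *anchor* of $F$. The anchor is within $2\delta$ of $p$, and its distance from $\partial F$ is at least $\delta^2/2$.

The *sites* are the terminals, the anchors and the samples. The sites of $F$ are its anchors and the samples of its main contacts. A sample $p$ of an inner contact $e$ is *moving*, and its new position is $p'=(x_p,\ell'_e(x_p))$. Every other site is *fixed*: it belongs to $Q$ and has $p'=p$.

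Let $F'$ be the convex hull of the new positions of the sites of $F$. Its vertices belong to $W$. The anchors of the three triangle marks ensure that its interior is nonempty and meets $F$.

*Lemma 3.5:* The interiors of the polygons $F'$ are pairwise disjoint and are contained in $\Omega\setminus P$.

*Proof:* Lemma 3.2(a) and the choice of anchors give two facts.

(i) The open vertical segments of length $2\delta^2$ above and below a moving site lie in the two faces of its contact.

(ii) Every site of $F$ that is not a sample on its lower boundary is at least $\delta^2/2$ above $\varphi_F$.

*Claim.* If $p$ is a site with $y_p\le\varphi_F(x_p)$, then $p'$ is below every point of $F'$ with abscissa $x_p$.

By (A3), the polygonal line through the new positions of the lower samples of $F$ is convex. We distinguish two cases.

*Case 1: $x_p$ is in the core of a main contact $e$ on the lower boundary of $F$.* By the convexity just noted, together with (ii) and (A1), all of $F'$ is above $\ell'_e$. It suffices to show that $p'$ is below $\ell'_e$. This is clear unless $p$ is within $2\delta^4$ of $q=(x_p,\ell_e(x_p))$, so assume that it is.

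- If $p$ is moving, then $p=q$ by (i), because $q$ lies in no face. So $p$ is a sample of $e$, and $p'$ lies on $\ell'_e$.
- If $p$ is fixed and $e$ is a boundary contact, then neither the point nor the line moves.
- Suppose $p$ is fixed and $e$ is an inner contact. If $p=q$, then (A2) applies. Otherwise $p$ lies in the face below $e$, by Lemma 3.2(a). The only sites in that face are its anchors, and these are too far from $e$.

*Case 2: $x_p$ is in no such core.* The lowest point of $F'$ at $x_p$ has the form $(1-\alpha)q'_1+\alpha q'_2$ for sites $q_1,q_2$ of $F$. It is within $\delta^4$ of $q=(1-\alpha)q_1+\alpha q_2$, which lies in the closure of $F$. The claim is clear unless $y_q-y_p<2\delta^4$. So assume that $p$ and $q$ are both within $2\delta^4$ of the point $(x_p,\varphi_F(x_p))$.

If $p$ were moving, (i) would force it to equal this point. It would then be a lower sample of $F$, contrary to the assumption of this case. So $p$ is fixed.

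Every lower sample of $F$ is at horizontal distance more than $\delta$ from $p$. Hence, if one of $q_1,q_2$ is a lower sample, the other has weight at least $\delta$ in $q$. Unless both are lower samples, (ii) and the convexity of $\varphi_F$ place $q$ at least $\delta^3/2>2\delta^4$ above $\varphi_F$.

Thus both are lower samples, and $x_p$ lies in a gap of the lower boundary. By (A4), $p$ is below the new convex polygonal line, and so it is below the segment $q'_1q'_2$. This proves the claim. Its mirror image holds for upper boundaries.

Now suppose the projections of $F'$ and $G'$ intersect in an interval $J$ of positive length. Since $F$ and $G$ are disjoint and convex, we may assume $\varphi_F\ge\chi_G$ on $J$. Consider the lower boundary of $F'$ minus the upper boundary of $G'$. This function is piecewise linear on $J$. Its breakpoints, and the ends of $J$, come from vertices of these two boundaries. The claim and its mirror image show that it is nonnegative there, and hence on all of $J$. So the interiors of $F'$ and $G'$ are disjoint.

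The same argument works with a non-vertical side in place of $G$. The claim applies to the ends of the side. Fixed sites of $F$ stay where they are, and by (i) a moving site cannot cross the side. For a vertical side or a point of $P$, the claim and its mirror image suffice.

The interior of $F'$ therefore avoids $\partial\Omega\cup P$. Since it meets $F$, it lies in $\Omega\setminus P$. ∎

*Theorem 3.1:* For every normal instance, LINES produces a set $\Lambda$ with
$$OPT_\Lambda(I)\le(1+O(\varepsilon))\,OPT(I)+O(\tau).$$

*Proof:* We draw the boundaries of the polygons $F'$ and then partition the open set $Y=\Omega\setminus\bigcup F'$.

*The boundaries.* For a main contact $e$, let $e'$ be the segment between the new positions of its samples. By Lemma 3.5, $e'$ lies on the boundaries of two of the polygons, or on the boundary of one polygon and on $\partial\Omega$. Also by that lemma, two such segments cannot overlap in positive length. The length drawn in $\Omega$ is therefore at most
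$$\sum_{F\text{ kept}}\mathrm{per}(F')-\sum_{e\text{ main}}|e'| .$$
For the original partition we have $\sum_{F\text{ kept}}\mathrm{per}(F)-\sum_e|e|\le L$, where $e$ ranges over all contacts between two kept faces or between a kept face and a side.

Each $F'$ lies within $\delta^4$ of the closure of $F$, so $\mathrm{per}(F')\le\mathrm{per}(F)+2\pi\delta^4$. A main contact has $|e'|\ge|e|-O(N\delta)$, and every other contact in the sum has length $O(N\delta)$. Thus the length drawn is at most $L+O(N^2\delta)\le L+O(\tau)$.

*The area of $Y$.* The faces that are not large have total area at most $sZ$. A large face that is not kept has area at most $4\delta$, since the area of a convex set is at most its inradius times its perimeter.

For a kept face, the part outside the convex hull of its marks is covered by caps bounded by arcs of length at most $s$. A cap whose arc turns through a total angle $\theta$ has area at most $s^2\min\{1,\theta\}$. So the caps of one face have area at most $2\pi s^2$. The hull of the marks lies within $2\delta$ of $F'$, which gives
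$$\mathrm{area}(F')\ge\mathrm{area}(F)-2\pi s^2-O(\delta).$$
By Lemma 3.5, $\mathrm{area}(Y)=O(sZ+N\delta)$.

*Partitioning $Y$.* Put $g=\varepsilon s$, and consider the points of $Y$ on the horizontal lines with heights in $g\delta\mathbb Z$. From each such point go upward a distance $g\delta$. The points for which we stay in $Y$ have total length at most $\mathrm{area}(Y)/(g\delta)$. The others have total length at most that of $\partial Y$, which is $O(N)$.

These horizontal lines form $1/\delta$ classes, each with spacing $g$. Some class meets $Y$ in length at most $\mathrm{area}(Y)/g+O(N\delta)$. Draw its intersection with $Y$.

From every terminal and every vertex of a polygon $F'$, draw vertical segments upward and downward in $Y$, as far as the next horizontal segment or $\partial Y$. Each has length at most $g$. Counting terminals, marks and samples shows that there are $O((L+Z)/s)$ starting points.

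At a starting point, no remaining angle in $Y$ contains a vertical direction, so the point is good. Every other point drawn is in the relative interior of a side or of a drawn segment. We thus have a convex partition, and all its segments lie on lines of $\Lambda$. The length drawn in $Y$ is
$$O\!\left(\frac Z\varepsilon+\frac{N\delta}{\varepsilon s}+\varepsilon(L+Z)\right)=O(\varepsilon L+\tau),$$
because $Z\le8\varepsilon^2L+\varepsilon\tau$ and $N\delta/(\varepsilon s)\le1/N\le\tau$. ∎

*Theorem 3.2:* The running time of LINES, and hence the encoding length of $\Lambda$, is $(2^{1/\varepsilon^2}|I|/\tau)^{O(1)}$.

*Proof:* The number of iterations and the value of $N$ obey this bound. The sets $Q$ and $C$ have size $N^{O(1)}$, and their members have bit length polynomial in $|I|$ and $\log N$. The same bound applies to $\log(1/\omega)$. There are $\log_2(1/\omega)+O(N\log N)$ values of $\rho$. So there are polynomially many elementary equations, each of polynomial bit length, and every system solved has constant size. ∎

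## IV. Approximation Scheme by Transformation to Normal Instances.

The optimal length may be exponentially smaller than the diameter of the figure, so the additive error in Theorem 3.1 cannot be removed by scaling alone. We transform the instance into several small ones. We use the following result, which is proved in the appendix.

*Theorem A.1:* Given a normal instance $I$, a finite set $\Lambda$ of rational lines, and positive integers $k$ and $1/\tau$, procedure SELECT finds a convex partition of length at most $(1+3/k)OPT_\Lambda(I)+\tau$. Its running time is $(|\Lambda|+n)^{O(k)}$ times a polynomial in $1/\tau$ and the encoding length of $I$ and $\Lambda$.

Let $d$ be the least distance from a terminal to another terminal or to a side not containing it. As before, $1/\varepsilon$ is an integer.

*Algorithm CONVEX*

Step 1: If the empty set is a convex partition, return it. Otherwise perform Steps 2–4 for each power of two $U$ with $d\le U\le2n\cdot\mathrm{diam}(\Omega)$.

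Step 2: Center a closed axis-parallel square of side $8U$ at each terminal. While two of the boxes intersect, replace them by their bounding box. For each final box $R_j$, let $I_j$ be the restriction of $I$ to the interior of $R_j$.

Step 3: Scale $I_j$ by $1/(16nU)$ and move the center of its box to the center of the unit square. Apply LINES and SELECT with $\tau=\varepsilon/n^2$ and $k=1/\varepsilon$. Map the result back, and let $E_j$ be the closure of its part inside the region of $I_j$.

Step 4: Form the union, over all $j$, of the components of $E_j$ that contain a terminal of $I$. Record this union if it is a convex partition of $I$.

Step 5: Return a recorded partition $E_{apx}(I)$ that is shortest to within a factor $1+\varepsilon$.

*end* of algorithm

The width of a merged box is at most the sum of the two widths, and likewise for its height. So each $R_j$ has sides at most $8nU$, and the instances in Step 3 are normal.

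*Theorem 4.1:* Algorithm CONVEX takes time $2^{O(1/\varepsilon^3)}|I|^{O(1/\varepsilon)}$.

*Proof:* There are $|I|^{O(1)}$ values of $U$. Each gives at most $n$ instances of encoding length $|I|^{O(1)}$. Apply Theorems 3.2 and A.1. The test in Step 4 is a check of the angles at the vertices, and Step 5 needs only approximate square roots. ∎

*Lemma 4.1:* If the empty set is not a convex partition, then $OPT(I)\ge d$.

*Proof:* Some terminal $p$ is a point of $P$ or has an interior angle above $\pi$. For $0<t<d$, the circle of radius $t$ about $p$ has an arc in $\Omega\setminus P$ that contains two antipodal points. This arc cannot lie in one convex face, since that face would contain $p$. So every convex partition meets each of these circles inside $\Omega$, and its length is at least $d$. ∎

*Theorem 4.2:* For every instance with rational coordinates and every $\varepsilon\in(0,1]$, a convex partition of length at most $(1+\varepsilon)OPT(I)$ can be found deterministically in time $2^{O(1/\varepsilon^3)}|I|^{O(1/\varepsilon)}$.

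*Proof:* It is enough to show that CONVEX has ratio $1+O(\varepsilon)$ for sufficiently small $\varepsilon$, since we may first divide $\varepsilon$ by a constant. By Lemma 4.1, some $U$ that is tried satisfies $OPT(I)\le U<2\,OPT(I)$. Consider this value.

The boxes are disjoint and convex, so a convex partition of $I$ restricts to one of each $I_j$. Hence $\sum_jOPT(I_j)\le OPT(I)$. Theorems 3.1 and A.1 give
$$\sum_jL(E_j)\le(1+O(\varepsilon))OPT(I)+n\cdot16nU\cdot O(\tau)=(1+O(\varepsilon))OPT(I).$$
For small $\varepsilon$ this is at most $2U$. Every terminal is at least $4U$ from the boundary of its box, so no component retained in Step 4 reaches that boundary.

Consequently, near a terminal of $I$ or a point of a retained component, the figure and the edges are the same as in the solution for $I_j$. Such a point is good. Every other point is neither a terminal nor on an edge, and so it is good too. The union is therefore recorded, and the bound follows. ∎

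Taking $\Omega$ to be the interior of the convex hull of a non-collinear rational point set gives the following.

*Corollary 4.1:* The minimum length convex Steiner partition of the convex hull of a planar point set has a polynomial time approximation scheme, whether or not the hull is counted in the length.

## V. Discussion.

The algorithm settles polynomial time approximability for each fixed $\varepsilon$, but its exponents are far too large for practical use. The factor $2^{O(1/\varepsilon^2)}$ in the number of candidate lines comes only from the choice of scale in Lemma 3.1. It would disappear if nearly optimal partitions were known to need only polynomially many faces in $n$ and $1/\varepsilon$. We do not know whether a running time $f(\varepsilon)|I|^{O(1)}$ is possible. Nor do our methods decide whether the problem for a simple polygon without holes can be solved exactly in polynomial time.

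## VI. References.

[A] Arora, S., Polynomial Time Approximation Schemes for Euclidean Traveling Salesman and Other Geometric Problems, *Journal of the ACM*, Vol. 45, 1998.

[DT] Dumitrescu, A. and C. D. Tóth, Minimum Weight Convex Steiner Partitions, *Algorithmica*, Vol. 60, 2011.

[E] Eppstein, D., Approximating the Minimum Weight Steiner Triangulation, *Discrete and Computational Geometry*, Vol. 11, 1994.

[GZ1] Gonzalez, T. and S.-Q. Zheng, Bounds for Partitioning Rectilinear Polygons, Proc. 1st ACM Symposium on Computational Geometry, 1985.

[GZ2] Gonzalez, T. and S.-Q. Zheng, Improved Bounds for Rectangular and Guillotine Partitions, *Journal of Symbolic Computation*, Vol. 7, 1989.

[KLA] Kim, H., J. Lee and H.-K. Ahn, Rectangular Partitions of a Rectilinear Polygon, arXiv:2111.01970, 2021.

[LK] Levcopoulos, C. and D. Krznaric, Quasi-Greedy Triangulations Approximating the Minimum Weight Triangulation, *Journal of Algorithms*, Vol. 27, 1998.

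[LL] Levcopoulos, C. and A. Lingas, Bounds on the Length of Convex Partitions of Polygons, Proc. 4th Conference on Foundations of Software Technology and Theoretical Computer Science, 1984.

[LPRS] Lingas, A., R. Y. Pinter, R. L. Rivest and A. Shamir, Minimum Edge Length Partitioning of Rectilinear Polygons, Proc. 20th Allerton Conference on Communication, Control, and Computing, 1982.

[M] Mitchell, J. S. B., Guillotine Subdivisions Approximate Polygonal Subdivisions: A Simple Polynomial-Time Approximation Scheme for Geometric TSP, k-MST, and Related Problems, *SIAM Journal on Computing*, Vol. 28, 1999.

## Appendix: Selecting a Partition from a Given Set of Lines.

We prove Theorem A.1. The shifted dissection and the bottom-up charging argument are Arora's [A]. Covering many crossings by one segment, so that they need not be remembered, is Mitchell's idea [M].

Add to $\Lambda$ the lines of the sides, and the horizontal and vertical lines through the terminals. Let $\lambda$ be the resulting number of lines. Every terminal is now a vertex of their arrangement. A segment cannot stop in the middle of an arrangement edge in $\Omega$, since its end would not be good. Hence $OPT_\Lambda(I)$ is attained by a union $E^*$ of at most $\lambda^2$ arrangement edges whose relative interiors lie in $\Omega$.

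Let $M$ be the least power of two with $M\ge10\lambda^3/\tau$. Take an axis-parallel grid of mesh $1/M$ through a point $\xi\in(0,1/M)^2$. Choose $\xi$ so that, within $[-1,2]^2$, no grid line contains an arrangement vertex and no line of $\Lambda$ contains a grid vertex. The excluded values of $\xi$ lie on polynomially many lines, so a suitable rational $\xi$ can be found in polynomial time.

For each $(a,b)\in\{1,\dots,M\}^2$, consider the square of side 2 with lower left corner $\xi-(a,b)/M$. It contains the unit square. Divide it recursively by its two *midlines*, until the *leaves* have side $1/M$.

A *pattern* on a midline consists of at most $k$ disjoint closed intervals, possibly single points, whose ends lie on lines of $\Lambda$. The ends are called *required points*. A *configuration* assigns a pattern to every midline. It also chooses, in every leaf, a set of arrangement edges clipped to that leaf, subject to three conditions.

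(a) Every arrangement vertex in the leaf is good.

(b) Every required point on the boundary of the leaf is an end of a chosen edge.

(c) Chosen edges meet the boundary of the leaf only within intervals of the patterns.

The chosen edges and the intervals of positive length form a convex partition. Points inside leaves are good by (a). Relative interior points of intervals are good. At a required point, (b) applies to the two adjacent leaves, so a segment passes straight through it. By (c), any other point of a grid line is on no segment, and it is not a terminal.

*Lemma A.1:* For some $(a,b)$ there is a configuration of length at most $(1+3/k)L(E^*)+4\lambda^2/M$.

*Proof:* Use the edges of $E^*$ in the leaves. For a grid line $g$, let $t(g)=|g\cap E^*|$. Then
$$\sum_g t(g)\le\sqrt2\,M\,L(E^*)+2\lambda^2 .$$

Consider a vertical grid line $g$, and begin with its crossings as one-point intervals. For $j=1,\dots,\log_2(2M)$, examine the pieces of length $2^j/M$ into which the rows of the dissection divide $g$. Whenever a piece contains more than $k$ intervals, replace them by their convex hull. Let $c_j$ be the number of replacements at stage $j$. Each replacement lowers the number of intervals by at least $k$, so $\sum_jc_j\le t(g)/k$. The numbers $c_j$ depend on $b$ but not on $a$.

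If $g$ carries the midlines of squares of side $2^i/M$, use the intervals present after stage $i$ as their patterns. The total length of these intervals is at most $\sum_{j\le i}c_j2^j/M$. For uniformly random $a$, the probability that $i\ge j$ is $2^{1-j}$. So the expected length added on $g$ is at most $2t(g)/(kM)$.

Treat the horizontal lines in the same way. Conditions (a)–(c) hold, and summing over $g$ gives the bound. ∎

*Proof of Theorem A.1:* Procedure SELECT tries every $(a,b)$ and computes a configuration by dynamic programming. A state consists of a square of the dissection and the restrictions of the patterns to its four sides. Each square has $\lambda^{O(k)}$ states. For a square that is not a leaf, try the $\lambda^{O(k)}$ pairs of patterns on its midlines, and add their length in $\Omega$ to the values of the four resulting states.

In a leaf without an arrangement vertex, the edges are disjoint chords. Choose those with a required end and test (c). This choice is optimal.

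In any other leaf, start with all edges permitted by (c). While some vertex that is not good has a chosen edge, delete all edges at that vertex. No edge of a valid set is ever deleted, because a good vertex with an incident edge stays good when edges are added. If a valid set exists, the final set therefore contains it and satisfies (b). The final set also satisfies (a): a vertex with an edge is good because the deletions have stopped, and a vertex without an edge has none in the valid set either. So this procedure finds a valid set whenever there is one.

There are at most $\lambda^2/2$ leaves of the second kind, and each contains edges of total length at most $\sqrt2\lambda/M$. They contribute at most $\lambda^3/M$. With Lemma A.1, the resulting length is at most
$$(1+3/k)L(E^*)+5\lambda^3/M\le(1+3/k)L(E^*)+\tau/2 .$$

Finally, let $K$ be the number of edges in the overlay of the arrangement and the grid. Round the length of each edge up to a multiple of $\tau/(2K)$. This makes all arithmetic rational and adds at most $\tau/2$. There are $M^2$ dissections with $O(M^2)$ squares each, which gives the stated running time. ∎
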